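# An admissible improvement of the online e-BH procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online e-BH procedure of Fischer, Xu and Ramdas tests a stream of hypotheses with weights $(\gamma_t)$. It may reject a hypothesis at any later step, and it controls the expected supremum of the false discovery proportion under arbitrary dependence. We construct a uniform improvement with the same guarantee. At every level below $1/2$ it is *admissible*: no procedure with irrevocable rejections improves it further, even one that controls the FDR only at fixed times. The gain can be unbounded. For any summable sequence $(\eta_t)$ chosen in advance, one discovery suffices for all sufficiently late hypotheses to be tested with weights $\gamma_t+\eta_t$. The construction identifies the rejection sets that remain compatible with all future discoveries of online e-BH. In the basic case $\eta=0$, a largest such set is found in $O(t\log t)$ time.

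## 1 Introduction

Let hypotheses $H_1,H_2,\ldots$ arrive one at a time, and let $I_0\subseteq\mathbb N$ index the true ones. Each $H_t$ comes with an e-value $E_t\in[0,\infty)$, so that $\mathbb E[E_t]\le1$ for $t\in I_0$. Nothing else is assumed about the joint distribution. Fischer, Xu and Ramdas [5] extended the e-BH procedure [13] to this setting. This paper determines how far their procedure can be improved.

### 1.1 Online ARC procedures

An *online ARC (accept-to-reject) procedure* [5] reports sets $R_1\subseteq R_2\subseteq\cdots$, where $R_t\subseteq[t]:=\{1,\ldots,t\}$ is a function of $E_1,\ldots,E_t$. Given weights $(\gamma_t)$ and a level $\alpha\in(0,1)$, a set $A$ is *self-consistent* if $\alpha\gamma_iE_i|A|\ge1$ for all $i\in A$. At time $t$, *online e-BH* reports the largest self-consistent subset of $[t]$.

Improving this procedure raises a difficulty that does not occur offline. An extra rejection cannot be withdrawn, so it must remain affordable together with whatever online e-BH rejects later. Those later rejections can include old hypotheses whose evidence was used to justify the extra one.

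### 1.2 Problem setup

Write $\mathrm{FDP}(A)=|A\cap I_0|/(|A|\vee1)$ and
$$\mathrm{OnlineFDR}=\sup_t\mathbb E[\mathrm{FDP}(R_t)],\qquad \mathrm{SupFDR}=\mathbb E\Big[\sup_t\mathrm{FDP}(R_t)\Big].$$
We call a procedure *valid* if it meets the weaker requirement $\mathrm{OnlineFDR}\le\alpha$ for every $I_0$ and every joint distribution of e-values. A procedure $R'$ *contains* $R$ if $R'_t\supseteq R_t$ at all times on all streams. A valid ARC procedure is *admissible* if no other valid ARC procedure contains it.

We assume $\gamma_t>0$ and $\sum_t\gamma_t=1$. Weights with a smaller sum can first be increased to this form.

### 1.3 Our contributions

Theorem 2.2 of [5] states that online e-BH has $\mathrm{SupFDR}\le\alpha$. We strengthen it as follows.

**Main theorem.** *Fix any $\eta_t\ge0$ with $\sum_t\eta_t<\infty$. There is an explicit online ARC procedure, **recycling online e-BH**, with these properties.*

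1. *It has $\mathrm{SupFDR}\le\alpha$ under arbitrary dependence.*
2. *It contains online e-BH run with data-dependent weights $\hat\gamma_t\ge\gamma_t$. On every stream where online e-BH makes a discovery, $\hat\gamma_t=\gamma_t+\eta_t$ for all large $t$.*
3. *It is admissible if $\alpha<1/2$.*
4. *Step $t$ takes at most $Ct\log(t+1)$ operations. The constant $C$ is absolute if $\eta=0$. Otherwise it depends on $\alpha,\gamma,\eta$ and a finite initial part of the stream.*

Parts 1 and 2 are Theorem 2.4, part 3 is Theorem 3.1, and part 4 is Theorem 2.5. For example, $\eta_t=\gamma_t/(\sum_{i\ge t}\gamma_i)^{1/2}$ is summable and gives $\hat\gamma_t/\gamma_t\to\infty$. Summability cannot be dropped (Section 3.2).

| Procedure | Contains online e-BH | Shown to be an admissible ARC procedure | Discoveries in Example 1, large $t$ |
|---|---|---|---|
| Online e-BH [5] | yes | no | 1 |
| Closed e-LOND [14] | no | no | 1 |
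| Donation online e-BH [14] | yes | no | 1 |
| Recycling online e-BH | yes | yes, for $\alpha<1/2$ | $\lceil t/2\rceil$ |

*Table 1: Procedures with SupFDR control under arbitrary dependence.*

### 1.4 Closure and donation

The closest work is by Xu, Fischer and Ramdas [14]. They prove an online version of the e-closure principle [15] and derive closed e-LOND from it. They also improve online e-BH by *donation*, which passes up to $\gamma_i(E_i\wedge1)$ of weighted evidence from $H_i$ to other hypotheses.

Our SupFDR proof is their closure argument, and for $\eta=0$ our constraints are those of donation. What is new is the rule for selecting nested sets, its admissibility and computation, and the unbounded gain in the weights. Section 3.3 compares the procedures.

## 2 The recycling online e-BH procedure

Let $\rho_t=\sum_{i\ge t}\eta_i$, and define
$$\tau=\inf\Big\{t:\sum_{i\le t}\gamma_iE_i\ge\frac1\alpha\Big\},\qquad \delta^*=\min_{j\le\tau}\gamma_j,\qquad \hat\gamma_t=\gamma_t+\eta_t\mathbf 1\{t>\tau,\ \rho_t\le\delta^*\}.$$
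If $\tau=\infty$, then $\hat\gamma=\gamma$. At time $\tau$ there is evidence that one of $H_1,\ldots,H_\tau$ is false, and the weight of that hypothesis pays for a tail of $\eta$. Note that $\hat\gamma_t$ depends only on $E_1,\ldots,E_{t-1}$.

### 2.1 SupFDR control under arbitrary dependence

A finite set $D\subset\mathbb N$ will stand for a candidate set of false hypotheses. Put $\delta(D)=\max_{j\in D}\gamma_j$, with $\delta(\emptyset)=0$, and
$$w_i(D)=\gamma_i+\eta_i\mathbf 1\{\rho_i\le\delta(D)\}\quad(i\in\mathbb N\setminus D),\qquad w_0(D)=1-\sum_{i\in\mathbb N\setminus D}w_i(D).$$
For $D\subseteq[t]$, let
$$W_t(D)=w_0(D)+\sum_{i\in[t]\setminus D}w_i(D)E_i.$$

**Lemma 2.1.**

(a) *Each $w(D)$ is a probability vector, and $w(\emptyset)=(0,\gamma_1,\gamma_2,\ldots)$. If $D\subseteq D'$, then $w_i(D)\le w_i(D')$ for all $i\notin D'$, including $i=0$.*

(b) *If $s\le t$ and $D\subseteq[t]$, then $W_s(D\cap[s])\le W_t(D)$.*

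(c) *If $\alpha W_t(D)<1$, then $\hat\gamma_i\le w_i(D)$ for all $i\in[t]\setminus D$.*

*Proof.* In (a), only the coordinate $0$ needs an argument. We have
$$w_0(D)=\sum_{j\in D}\gamma_j-\sum_{i\notin D}\eta_i\mathbf 1\{\rho_i\le\delta(D)\},$$
and the second sum is at most $\delta(D)$. Adding an index $j$ to $D$ raises the first sum by $\gamma_j$. The second sum can rise only if $\delta$ becomes $\gamma_j$, and then its new value is at most $\gamma_j$. So $w_0$ is nondecreasing, starting from $w_0(\emptyset)=0$. Part (b) follows from (a).

For (c), suppose $\hat\gamma_i>\gamma_i$. Then $\tau<t$ and $\rho_i\le\delta^*$. The set $D$ meets $[\tau]$, since otherwise $\alpha W_t(D)\ge1$. Hence $\delta(D)\ge\delta^*$ and $w_i(D)=\hat\gamma_i$. ∎

**Definition 1.** For an integer $m\ge0$, a set $A\subseteq[t]$ is *$m$-certified* at time $t$ if
$$\frac{|A\setminus D|}{(|A|+m)\vee1}\le\alpha W_t(D)\qquad\text{for all }D\subseteq[t].\tag{1}$$

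The number $m$ represents future discoveries. A set $D$ with $\alpha W_t(D)\ge1$ imposes no constraint, and an $m$-certified set is also $(m+1)$-certified.

**Proposition 2.2.** *Let $\mathcal C_t$ be the family of $0$-certified sets at time $t$. Then $\mathbb E[\sup_t\max_{A\in\mathcal C_t}\mathrm{FDP}(A)]\le\alpha$.*

*Proof.* By (1), $\mathrm{FDP}(A)\le\alpha W_t([t]\setminus I_0)$ for $A\in\mathcal C_t$. By Lemma 2.1, $W_t([t]\setminus I_0)$ is nondecreasing in $t$ and has mean at most one. Monotone convergence gives the claim. ∎

### 2.2 Recycling uniformly improves online e-BH

Put $X_i=\alpha\hat\gamma_iE_i$. Let $B_t^m$ be the largest $A\subseteq[t]$ with $X_i(|A|+m)\ge1$ for all $i\in A$. It exists because such sets are closed under unions, and it increases with $m$ and $t$.

Thus $B_t^0$ is online e-BH with weights $\hat\gamma$. The set $B_t^m$ consists of the old hypotheses it would reject after $m$ further very large e-values. If $\alpha W_t(D)<1$, Lemma 2.1(c) gives
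$$\frac{|B_t^m\setminus D|}{(|B_t^m|+m)\vee1}\le\sum_{i\in B_t^m\setminus D}X_i\le\alpha\sum_{i\in B_t^m\setminus D}w_i(D)E_i.\tag{2}$$
In particular, $B_t^m$ is $m$-certified.

**Definition 2.** A set $A$ is *safe* at time $t$ if there is a chain $A=A_0\subseteq A_1\subseteq\cdots\subseteq[t]$ in which each $A_m$ is $m$-certified and contains $B_t^m$.

It suffices to give the chain on $M_t=\{0\}\cup\{m\ge1:B_t^m\ne B_t^{m-1}\}$, since it can be held constant from one such index to the next, and after the last. There are at most $t+1$ of these indices.

Safety considers only one kind of future. The next lemma shows that this protects against every future.

**Lemma 2.3.** *If $A$ is safe at time $t-1$, then for every value of $E_t$ some superset of $A$ is safe at time $t$.*

*Proof.* Take a chain $(A_m)$ for $A$, and set
$$A'_m=\begin{cases}A_m,&t\notin B_t^m,\\ A_{m+1}\cup\{t\},&t\in B_t^m.\end{cases}$$
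These sets increase with $m$ and contain $A$.

In the first case, $B_t^m=B_{t-1}^m\subseteq A'_m$, and $A'_m$ is $m$-certified by Lemma 2.1(b).

In the second case, $B_t^m\setminus\{t\}\subseteq B_{t-1}^{m+1}$, so again $B_t^m\subseteq A'_m$. Put $u=|A'_m|+m=|A_{m+1}|+m+1$, and note that $X_t\ge1/u$. For $D\ni t$, condition (1) follows from Lemma 2.1(b). For $D\not\ni t$ with $\alpha W_t(D)<1$, Lemma 2.1(c) gives
$$\alpha W_t(D)\ge\alpha W_{t-1}(D)+X_t\ge\frac{|A_{m+1}\setminus D|+1}{u},$$
which is (1). ∎

**Definition 3.** *Recycling online e-BH* starts from $R_0=\emptyset$. At time $t$ it reports a safe superset $R_t$ of $R_{t-1}$ of largest cardinality, with ties broken by a fixed measurable rule.

The empty set is safe at time $0$, so Lemma 2.3 shows that the procedure is well defined.

**Theorem 2.4.** *Recycling online e-BH is an online ARC procedure with $\mathrm{SupFDR}\le\alpha$ under arbitrary dependence. It contains online e-BH with weights $\hat\gamma$. If online e-BH with weights $\gamma$ makes a discovery, then $\hat\gamma_t=\gamma_t+\eta_t$ for all large $t$.*

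*Proof.* A safe set is $0$-certified and contains $B_t^0$, so the first two claims follow from Proposition 2.2. A nonempty self-consistent set $A$ has $\sum_{i\in A}\alpha\gamma_iE_i\ge1$, which gives $\tau<\infty$. The last claim follows since $\rho_t\to0$. ∎

### 2.3 Computing the rejection sets

First let $\eta=0$, so that $W_t(D)=\sum_{i\in D}\gamma_i+\sum_{i\in[t]\setminus D}\gamma_iE_i$. The worst $D$ in (1) can then be chosen one coordinate at a time. With $u=(|A|+m)\vee1$, the condition becomes
$$\sum_{i\le t}\min\big(\alpha\gamma_i,\ \alpha\gamma_iE_i-\mathbf 1\{i\in A\}/u\big)\ge0.$$
Writing $Y_i=\alpha\gamma_i(E_i-1)_+$, this is equivalent to
$$\sum_{i\in A}\Big(\frac1u-Y_i\Big)_+\le\alpha\sum_{i\le t}\gamma_i(E_i\wedge1).\tag{3}$$

Two orderings are now in play: $X_i$ decides when $H_i$ must be rejected, and $Y_i$ decides what its rejection costs. A backward pass handles both.

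> Start with $Z=[t]$ and go through $m\in M_t$ in decreasing order. While $Z$ is not $m$-certified, delete from $Z$ an element of $Z\setminus(R_{t-1}\cup B_t^m)$ with smallest $Y_i$. After $m=0$, report $R_t=Z$.

**Theorem 2.5.** *For $\eta=0$, the backward pass returns a largest safe superset of $R_{t-1}$ in $O(t\log(t+1))$ operations. For general $\eta$, such a set can be found within the same bound, with a constant depending on $\alpha,\gamma,\eta$ and a finite initial part of the stream.*

The proof is in Appendix B.

**Remark 1.** For $\eta\ne0$ the constant can be very large, because the initial part is searched exhaustively. One may instead report $B_t^0$. By (2), this keeps all of Theorem 2.4 at the computational cost of online e-BH, but gives up admissibility. It also avoids rejecting hypotheses with zero e-values, which both donation and Definition 3 can do.

## 3 Optimality of the procedure

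### 3.1 Admissibility

**Theorem 3.1.** *Let $\alpha<1/2$. Every valid online ARC procedure that contains recycling online e-BH is equal to it.*

The competing procedure need not be built from closure and need not control the SupFDR. The proof, in Appendix A, first shows that containing our procedure forces it to obey the constraints (1). It then reads a chain as in Definition 2 off the competitor's own future decisions.

### 3.2 Sharpness of the recycled weights

Neither the waiting time $\tau$ nor the summability of $\eta$ can be removed.

**Proposition 3.2.** *Let $\alpha<1/2$.*

(a) *A valid ARC procedure that contains online e-BH rejects nothing before time $\tau$.*

(b) *Let $\sum_t\eta_t=\infty$ and $N\ge1$. No valid procedure contains online e-BH with weights $\gamma_t+\eta_t\mathbf 1\{t>N\}$ on all streams with $E_1=1/(\alpha\gamma_1)$.*

*Proof.* Part (a) is proved in Appendix A.2. For (b), choose a finitely supported probability vector $(p_t)_{t>N}$ with $p_t\le2\alpha\eta_t$, and draw $J\sim p$. Let only $H_1$ be false. Put $E_1=1/(\alpha\gamma_1)$, $E_J=1/p_J$, and all other e-values equal to zero. Then $\{1,J\}$ is self-consistent for the stated weights. At any fixed time beyond the support of $p$, the FDP is therefore at least $1/2$. ∎

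### 3.3 Comparison with donation and closed e-LOND

Donation [14] replaces $E_i$ by $E_i+b_i$, where $b_i\ge-(E_i\wedge1)$ and $\sum_{i\le t}\gamma_ib_i\le0$. Suppose this makes $A\subseteq[t]$ self-consistent. Each number $\alpha\gamma_i(b_i+E_i\wedge1)$ is nonnegative, and is at least $1/|A|-Y_i$ when $i\in A$. Summing gives (3) with $m=0$. We call any set with this last property a *donation set*.

**Proposition 3.3.** *Let $\eta_t/\gamma_t\to\infty$. On every stream, and for all donation sets $A_t\subseteq[t]$ with $|A_t|\to\infty$,*
$$\liminf_{t\to\infty}\frac{|A_t\cap R_t|}{|A_t|}\ge1-\alpha.$$

*Proof.* The constraint $D=\emptyset$ for a nonempty donation set gives $\tau<\infty$. Fix $\varepsilon\in(0,1-\alpha)$ and put $\theta=1-\alpha/(1-\varepsilon)$. Choose $N$ such that $\hat\gamma_i\ge2\gamma_i/(\varepsilon\theta)$ for $i>N$.

The right side of (3) is at most $\alpha$. So at most $\alpha|A_t|/(1-\varepsilon)$ members of $A_t$ have $\alpha\gamma_iE_i<\varepsilon/|A_t|$. Remove these members and those in $[N]$. The remaining set has size at least $\theta|A_t|-N$, and its members satisfy $X_i\ge2/(\theta|A_t|)$. For large $t$ it is therefore contained in $B_t^0\subseteq R_t$. Let $\varepsilon\downarrow0$. ∎

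No comparable bound holds in the other direction.

**Example 1.** Take $\gamma_t=1/(t(t+1))$, the default in [14], and $\alpha\le1/3$. Let the even hypotheses be true, with $E_t=0$. Let the odd ones be false, with $E_1=2/\alpha$ and $E_t=\sqrt t$ for $t\ge3$.

- *Donation.* The constraint $D=\{1\}$ with $\eta=0$ bounds $|A\setminus\{1\}|/|A|$ by $\alpha(\frac12+\sum_{i\ge3\text{ odd}}i^{-3/2})<\frac12$. So no donation set contains an index other than $1$. This also covers online e-BH.
- *Closed e-LOND.* Its local e-value for a set $S$ of nulls is $\sum_{i\in S}\gamma_{|S\cap[i]|}E_i$, so it never rejects a zero e-value. For odd $s\ge3$, let $S$ consist of $s$ and the even numbers below $s$. Rejecting $H_s$ would require $1/s\le\alpha\gamma_{(s+1)/2}\sqrt s<4\alpha s^{-3/2}$, which is false.
- *Recycling.* Take $\eta_t=t^{-5/4}$. Then $\tau=1$, and $X_i\ge\alpha t^{-3/4}$ for all odd $i\le t$ beyond a fixed index. For large $t$ these $t/2-O(1)$ indices lie in $B_t^0$, and then so do the finitely many earlier odd indices. Every false hypothesis is rejected.

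Heavier-tailed initial weights would also succeed on this stream, but would lose discoveries on others. Recycling loses none of those made by online e-BH.

**Remark 2.** We read donation online e-BH as reporting the largest donation set $A$ that is an initial segment of the ranking by $\gamma_iE_i$. For $\eta=0$ this set is safe, because $A\cup B_t^m$ equals either $A$ or $B_t^m$. So $|R_t|\ge|A|$ whenever $A\supseteq R_{t-1}$.

Containing this rule outright is impossible for any valid ARC procedure. Choose $a$ with $\alpha(a+1)\sum_{i\le a}\gamma_i\ge1$. Let $E_i=1/(\alpha\gamma_i)$ for $i\le a$. For $a<i\le T$, let $H_i$ be true and $E_i=\varepsilon i/\gamma_i$, with $\varepsilon>0$ so small that these values are at most one. At each time $s\in(a,T]$, the set $[a]\cup\{s\}$ is a top-ranked donation set. Keeping all these rejections gives an FDP of $1-a/T$.

## 4 Related literature

**Closure.** The e-closure principle is due to Xu et al. [15], and its online form to Xu, Fischer and Ramdas [14]. De Heide [4] extends it to evolving evidence and studies the local e-values that we use for $\eta=0$. She notes that nested reporting requires a separate selection rule. Definition 3 provides one.

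**Admissibility.** For finitely many hypotheses tested offline, Sun and Wang [11] prove complete class theorems. They also show that maximal sets of strictly positive, constant-free weighted-mean closures are admissible for $\alpha<1/2$. Their proof, like our Appendix A.2, uses inputs with FDP equal to $1/2$. Our setting adds constant terms, an infinite stream and irrevocable decisions. Lemma A.1 is a form of the characterization of e-merging functions by Wang [12]; see also Clerico [3].

**Recycling weights.** Monotone systems of weights are standard in familywise error control [2, 6], and Hartog and Lei [7] use them with e-values. Freeing the weight of one hypothesis after rejecting the global null is the idea behind minimally adaptive BH [10].

**Keeping a baseline.** Ramdas [9] uses e-closure to enlarge a given offline procedure, and Bai and Ramdas [1] obtain further offline improvements of e-BH. Our backward pass resembles Lawler's rule for scheduling from the last job to the first [8].

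## 5 Conclusion

Online e-BH has an explicit uniform improvement that keeps its SupFDR guarantee and, for $\alpha<1/2$, cannot be improved again. The improvement can raise the weights of late hypotheses by any summable sequence. Our admissibility result concerns nonrandomized procedures and positive weights on an infinite stream. It does not cover finitely supported weights. For $\eta\ne0$, we do not know an exact algorithm whose running time is polynomial uniformly over streams.

## Appendix A Proof of admissibility

Let $R$ be recycling online e-BH, and let $R'$ be a valid ARC procedure containing it. In this appendix, $e$ denotes a stream with finitely many nonzero entries. Put
$$Q(e)=\bigcup_tR'_t(e),\qquad f_D(A)=\frac{|A\setminus D|}{|A|\vee1}.$$
The set $Q(e)$ is finite. Otherwise the deterministic stream $e$, with its zero entries as the true hypotheses, would have FDP tending to one. Hence $R'_t(e)=Q(e)$ for all large $t$.

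### A.1 Affine bounds

For finite $D$, a *$D$-bound* is a nonnegative vector $v$ on $\{0\}\cup(\mathbb N\setminus D)$, with sum at most one, such that
$$f_D(Q(e))\le\alpha\Big(v_0+\sum_{i\in\mathbb N\setminus D}v_ie_i\Big)\qquad\text{for all }e.$$

**Lemma A.1.** *A $D$-bound exists for every finite $D$.*

*Proof.* Fix $N$ with $D\subsetneq[N]$. For $z\in[0,\infty)^{[N]\setminus D}$, let $h(z)$ be the supremum of $\mathbb E[f_D(Q(E))]$ over random streams $E$ that take finitely many values, vanish after $N$, and have $\mathbb E[E_i]\le z_i$ for $i\in[N]\setminus D$.

The function $h$ is nondecreasing and takes values in $[0,1]$. It is concave, by taking mixtures. Validity at a sufficiently late fixed time gives $h(\mathbf 1)\le\alpha$.

Let $g\ge0$ be a supergradient of $h$ at $\mathbf 1$. For $e$ vanishing after $N$ we get $f_D(Q(e))\le\alpha+\sum_ig_i(e_i-1)$. Taking $e=0$ shows that $\sum_ig_i\le\alpha$. Thus $v_i=g_i/\alpha$ and $v_0=1-\sum_ig_i/\alpha$ work for these streams. A coordinatewise subsequential limit as $N\to\infty$ is a $D$-bound. ∎

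### A.2 Identifying the bounds

**Lemma A.2.** *For every finite $D$, the vector $w(D)$ is a $D$-bound.*

*Proof.* **Step 1: some $D$-bound has $v_0\ge w_0(D)$.** For large $n$, let $G=D\cup\{n+1,\ldots,2n\}$. Put $e_l=1/(\alpha\gamma_l)$ on $G$ and $e_l=0$ elsewhere. Take $T>\max Q(e)$. Then $T\notin R_T$, and $B_T^m=G\subseteq R_T$ for all $m$. Let $b=|R_T\setminus G|$.

Suppose that $(b+1)/(|G|+b+1)\le\alpha w_0(D)$. For $D'\subseteq[T]$, we have $\alpha W_T(D')\ge1$ if $D'\not\supseteq G$, and $W_T(D')\ge w_0(D)$ otherwise. So $R_T\cup\{T\}$ is $0$-certified, and the constant chain shows that it is safe. This contradicts the maximality of $R_T$. Hence
$$f_G(Q(e))\ge\frac b{|G|+b}>\alpha w_0(D)-\frac1n.$$

Any $G$-bound $v^n$ therefore has $v_0^n\ge w_0(D)-1/(\alpha n)$. Extend $v^n$ by zero on $G\setminus D$, and let $v$ be a coordinatewise subsequential limit. For each fixed stream $e'$, the set $Q(e')$ misses $G\setminus D$ when $n$ is large. So $v$ is a $D$-bound with $v_0\ge w_0(D)$.

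**Step 2: reduction to test streams.** Write $w=w(D)$. Let $a=1/\alpha$ if $D=\emptyset$, and $a=1/(2\alpha)$ otherwise. In both cases $a>1$. Suppose that for each $i\in\mathbb N\setminus D$ there is a stream vanishing outside $D\cup\{i\}$ with
$$e_i=\frac{a-w_0}{w_i},\qquad f_D(Q(e))\ge\alpha a.\tag{4}$$
The bound $v$ from Step 1 then satisfies $v_i\ge w_i(a-v_0)/(a-w_0)$. Summing over $i$ gives
$$(1-v_0)(a-w_0)\ge(1-w_0)(a-v_0),$$
that is, $(a-1)(v_0-w_0)\le0$. So $v_0=w_0$ and $v_i\ge w_i$ for all $i$, which forces $v=w$.

For $D=\emptyset$, (4) holds because online e-BH rejects $H_i$ when $e_i=1/(\alpha\gamma_i)$.

**Step 3: test streams for $D\neq\emptyset$.** Pick $j\in D$ with $\gamma_j=\delta(D)$. Put $e_j=1/(\alpha\gamma_j)$ and $e_l=1$ on $D\setminus\{j\}$. Take $e_i$ as in (4), and zero elsewhere. Let $T\ge\max(D\cup\{i\})$. We claim that
$$\alpha W_T(D')\ge\tfrac12\ \text{ if } j\in D'\text{ and } i\notin D',\qquad \alpha W_T(\{j\})=\tfrac12,\qquad \alpha W_T(\{i,j\})<\tfrac12.\tag{5}$$
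If $j\in D'$, adding $D$ to $D'$ leaves $\delta$ unchanged and moves the weights of entries equal to one into $w_0$. So for $i\notin D'$,
$$W_T(D')=W_T(D'\cup D)\ge w_0+w_ie_i=a,$$
with equality when $D'=\{j\}$. Also $W_T(\{i,j\})\le1$, because all other entries are at most one. This proves (5).

We have $j\in B_T^0\subseteq R_T$. The constraint $D'=\{j\}$ gives $|R_T|\le2$, and $D'=\{i,j\}$ then gives $R_T\subseteq\{i,j\}$.

Next we show that $\{i,j\}$ is safe, using the chain $A_m=B_T^m\cup\{i\}$. If $i\in B_T^m$, then $A_m$ is $m$-certified by (2). Otherwise put $k=|B_T^m|+m$ and $b=|B_T^m|-1$. Applying (2) to $\{j\}$ gives
$$\frac bk\le\alpha W_T(\{j\})-\alpha w_i(\{j\})e_i<\frac12.$$
Since $b$ and $k$ are integers, $(b+1)/(k+1)\le1/2$. By (5), this proves (1) for $A_m$ when $j\in D'$ and $i\notin D'$. If $j\notin D'$, then $\alpha W_T(D')\ge1$. If $i\in D'$, then (1) follows from the certification of $B_T^m$.

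By maximality, $R_T=\{i,j\}\subseteq Q(e)$. For $D=\{j\}$ this already gives $f_D(Q(e))\ge1/2$, so the lemma holds for all singletons.

For general $D$ we may now use the bound $w(\{j\})$. By (5) it gives $f_{\{j\}}(Q(e))\le1/2$. Hence $Q(e)=\{i,j\}$ and $f_D(Q(e))=1/2$, which is (4). ∎

*Proof of Proposition 3.2(a).* For $D=\emptyset$, the conclusion of Step 1 is trivial, and Step 2 uses only that $R'$ contains online e-BH. So $\mathbf 1\{Q(e)\ne\emptyset\}\le\alpha\sum_i\gamma_ie_i$. Apply this to $(E_1,\ldots,E_t,0,0,\ldots)$ with $t<\tau$. ∎

### A.3 The competing sets are safe

**Lemma A.3.** *If $A$ is $m$-certified, $z\in A$ and $E_z=0$, then $A\setminus\{z\}$ is $m$-certified.*

*Proof.* Fix $D$, and put $b=|A\setminus(D\cup\{z\})|$ and $u=|A|+m$. We may assume $b\ge1$. Since $b\le u-1$, Lemma 2.1(a) gives
$$\alpha W_t(D)\ge\alpha W_t(D\setminus\{z\})\ge\frac{b+1}u\ge\frac b{u-1}.\qquad∎$$

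*Proof of Theorem 3.1.* Fix $t$ and $e_1,\ldots,e_t$. It suffices to show that $R'_t$ lies in a safe set at time $t$. Such a set contains $R_t$, so it equals $R_t$ by maximality.

Let $\bar m=\max M_t$ and $\kappa=\max(1,e_1,\ldots,e_t)$. There are finitely many inequalities (1) with $A,D\subseteq[t]$ and $m\le\bar m$. Choose $\Delta>0$ such that each one that fails does so by more than $\Delta$. Then choose $L\ge t$ such that $\alpha\kappa\sum_{l>L}w_l(D)\le\Delta$ for all $D\subseteq[t]$.

Start from $e^0=(e_1,\ldots,e_t,0,0,\ldots)$ and $l_0=L$. Given $e^m$, choose $l_{m+1}>l_m$ so large that $R'_{l_{m+1}-1}(e^m)=Q(e^m)$. Obtain $e^{m+1}$ by changing entry $l_{m+1}$ to $1/(\alpha\gamma_{l_{m+1}})$. Since $R'$ never withdraws a rejection, $Q(e^m)\subseteq Q(e^{m+1})$.

Put $F_m=\{l_1,\ldots,l_m\}$ and $A_m=Q(e^m)\cap[t]$. These sets increase, and $R'_t\subseteq A_0$. On the stream $e^m$, the set $B_t^m\cup F_m$ is self-consistent for the weights $\hat\gamma$. It therefore lies in $Q(e^m)$, and in particular $B_t^m\subseteq A_m$.

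By Lemma A.2, $Q(e^m)$ is $0$-certified at all late times. By Lemma A.3, so is $A_m\cup F_m$. For $D\subseteq[t]$, its constraint at $D\cup F_m$ gives
$$\frac{|A_m\setminus D|}{(|A_m|+m)\vee1}\le\alpha\Big(w_0(D\cup F_m)+\sum_{i\in[t]\setminus D}w_i(D\cup F_m)e_i\Big)\le\alpha W_t(D)+\Delta.$$
The last step uses Lemma 2.1(a): the weights outside $D\cup F_m$ all increase or stay fixed, and their total increase is $\sum_{l\in F_m}w_l(D)$.

By the choice of $\Delta$, each $A_m$ with $m\le\bar m$ is $m$-certified. Hence $A_0$ is safe. ∎

**Remark 3.** The same proof gives an admissible procedure that adapts to the total null weight. Write $\gamma(D)=\sum_{j\in D}\gamma_j$, and take
$$w_0(D)=0,\qquad w_i(D)=\frac{\gamma_i}{1-\gamma(D)},\qquad \hat\gamma_t=\frac{\gamma_t}{1-\gamma(\{i<t:\alpha\gamma_iE_i\ge1\})}.$$
Lemma 2.1 is immediate for these weights. Beyond that lemma, the proofs of validity, containment and admissibility use the form of the weights only in (5).

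In Step 3, put $e_l=1/(2\alpha)$ on $D\setminus\{j\}$. Then $2\alpha W_T(D')=(1-\gamma(D\cap D'))/(1-\gamma(D'))$ when $j\in D'$ and $i\notin D'$. Also $2\alpha W_T(\{i,j\})=\gamma(D\setminus\{j\})/(1-\gamma_i-\gamma_j)<1$. So (5) holds. We claim no fast algorithm for this variant.

## Appendix B Proof of Theorem 2.5

**Reduction to one ordering.** Put $\mu_i=\gamma_i+\eta_i$ and $Y_i=\alpha\mu_i(E_i-1)_+$. If $\eta=0$, set $n=0$ and use (3) in place of (6) below.

Suppose $\eta\ne0$. Before time $\tau$, the constraint $D=\emptyset$ forces $R_t=\emptyset$. At time $\tau$, fix $n\ge\tau$ such that $\rho_i\le\delta^*$ and $\gamma_i\le\delta^*$ for all $i>n$. The steps $\tau\le t\le n$ are handled by exhaustive search.

Let $t>n$. Only sets $D$ that meet $[\tau]$ impose a constraint. For these, $D_0=D\cap[n]$ satisfies $\delta(D)=\delta(D_0)$, and so
$$W_t(D)=W_n(D_0)+\sum_{n<i\le t}\mu_i\big(\mathbf 1\{i\in D\}+E_i\mathbf 1\{i\notin D\}\big).$$
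As in (3), with $u=(|A|+m)\vee1$, a set $A$ is $m$-certified exactly when
$$\sum_{i\in A\setminus[n]}\Big(\frac1u-Y_i\Big)_+\le\alpha\sum_{n<i\le t}\mu_i(E_i\wedge1)+\min_{D_0}\Big(\alpha W_n(D_0)-\frac{|(A\cap[n])\setminus D_0|}u\Big).\tag{6}$$
The minimum is over subsets of $[n]$ that meet $[\tau]$. Hence certification is preserved when members beyond $n$ are exchanged for indices beyond $n$ with at least as large $Y$.

**Patterns.** Call $P_m=A_m\cap[n]$, $m\ge0$, the *pattern* of a chain. An index $i\le n$ with $E_i>0$ lies in $B_t^m$ once $m\ge1/X_i$. An index $i\le n$ with $E_i=0$ and $i\notin A_0$ can be deleted from the whole chain, by Lemma A.3.

So it suffices to consider patterns that are constant from some $m^*$ on, where $m^*$ depends only on $X_1,\ldots,X_n$. There are at most $(m^*+2)^n$ of them. We keep those with $P_m\supseteq(R_{t-1}\cup B_t^m)\cap[n]$ for all $m$. For $n=0$ there is only the empty pattern, and we take $m^*=0$.

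**The pass.** Let $M=M_t\cup\{0,\ldots,m^*\}$ and $K_m=(R_{t-1}\cup B_t^m)\setminus[n]$. For each pattern, start with $Z=[t]\setminus[n]$ and go through $m\in M$ in decreasing order. While $P_m\cup Z$ is not $m$-certified, delete an element of $Z\setminus K_m$ with smallest $Y_i$, breaking ties by index. Discard the pattern if no such element remains.

Let $Z_m$ be the set left after stage $m$. For a surviving pattern, the chain $(P_m\cup Z_m)_{m\in M}$ shows that $P_0\cup Z_0$ is a safe superset of $R_{t-1}$. We report the largest set obtained in this way.

**Optimality.** By Lemma 2.3, $R_{t-1}$ has a safe superset. Take any such set, with a chain $(A_m)$ having one of the patterns above, and put $Z'_m=A_m\setminus[n]$. We show by downward induction that the pattern survives stage $m$, and that there is an injection $Z'_m\to Z_m$ that fixes $K_m$ pointwise and does not decrease $Y$.

At the start of stage $m$, there is such an injection from $Z'_m$ into the current $Z$. At the first stage it is the identity, and afterwards it is the restriction of the previous injection. It maps $Z'_m\setminus K_m$ into $Z\setminus K_m$.

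Let $Z^*$ consist of $K_m$ and the $|Z'_m\setminus K_m|$ elements of $Z\setminus K_m$ that would be deleted last. Matching by rank gives a bijection $Z'_m\to Z^*$ that fixes $K_m$ and does not decrease $Y$. By (6), $P_m\cup Z^*$ is $m$-certified. The deletions therefore stop at a superset of $Z^*$, which completes the induction. At $m=0$ we obtain $|P_0\cup Z_0|\ge|A_0|$.

**Running time.** Sort $X_{(1)}\ge\cdots\ge X_{(t)}$. The hypothesis of rank $p$ lies in $B_t^m$ exactly when
$$m\ge\min_{q\ge p}\big(\lceil1/X_{(q)}\rceil-q\big),\qquad\text{with }1/0=\infty.$$
One scan thus gives $M_t$ and the stage at which each index leaves $K_m$.

A pass makes at most $t$ deletions and $t+|M|$ tests. Keep the deletable indices in a heap. As in [14], keep $Z$ in a balanced search tree ordered by $Y$, with subtree counts and sums. Each update, and each evaluation of the left side of (6), then costs $O(\log(t+1))$. The number of patterns, the value $m^*$ and the cost of the minimum in (6) do not depend on $t$, and they are absolute constants when $\eta=0$. ∎
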